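# Fractional Levels of the Conditional Maximum Mean Discrepancy Are Harder to Estimate than Integer Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional maximum mean discrepancy (CMMD) of Moskvichev, Chau and Sejdinovic compares two conditional distributions after smoothing by the $s$th power of a covariance operator. We determine, up to constants, the minimax risk of estimating its square at every level $s>1$, for every sample size and every bound $\sigma$ on the average kernel value around a covariate. The propensity is known, and no smoothness of the conditional distributions is assumed. The rate is discontinuous at each integer level. To reach a small error $\varepsilon$ relative to the natural scale, levels 2 and 3 need of order $\varepsilon^{-2}$ observations, whereas level 2.5 needs of order $\varepsilon^{-2}/\{\sigma\log^4(e/\sigma)\}$. Unlike the known gap between integer and non-integer Rényi entropies, this gap persists as the sample size grows. It comes from a construction in which a rare covariate changes the fractional levels while leaving the integer levels fixed. A polynomial gap also holds for the Gaussian kernel.

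*Keywords:* Kernel Methods; Minimax Lower Bounds; Spectral Functionals.

## 1 Introduction

The size of the difference between two conditional distributions is of interest when measuring treatment effects, distribution shift and calibration error. Moskvichev et al. (2026) organize kernel measures of this difference into one family,
$$\mathrm{CMMD}_s^2=\mathrm{Tr}(\Delta^*\Delta\, C_{XX}^s),$$
where $\Delta$ is a difference of conditional mean operators and $C_{XX}$ is the covariance operator of the covariate. Levels $s=0,1,2$ recover earlier metrics, and fractional levels interpolate between them. The authors give a single estimator formula for all levels and prove consistency under a range condition on the conditional distributions. They do not determine how accurately each level can be estimated.

Since the CMMD is continuous in $s$, one might expect level 2.5 to be about as difficult as levels 2 and 3. We show that it can require polynomially more data. At an integer level, a covariate influences the CMMD only through chains of at most $s-1$ neighbors. At a fractional level it acts through chains of any length. A suitable chain lets one rare covariate alter the contribution of a quarter of the population.

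Our main result is the exact order of the minimax risk at every level $s>1$, including logarithmic factors. The lower bounds hold even if both conditional distributions are known. The matching estimators need no range condition, and one of them is the doubly robust estimator of Moskvichev et al. with its regularization removed.

Section 2 gives the setting and earlier work. Section 3 states the rates, Section 4 gives the estimators and Section 5 describes the hard examples. All proofs are in the appendices.

## 2 Background

### 2.1 Problem Setup

We observe $n$ independent copies of $(T,X,W)$. The covariate $X$ has law $R_X$, and the label $T\in\{0,1\}$ has propensity $e(x)=\mathbb P(T=1\mid X=x)$. Given $X$, the outcome $W$ follows $P_{Y|X}$ if $T=1$ and $Q_{Z|X}$ if $T=0$.

### 2.2 Kernel Embeddings and the Level $s$ CMMD

Let $k$ and $\ell$ be measurable kernels on the covariates and outcomes, with separable reproducing kernel Hilbert spaces $\mathcal H_k$ and $\mathcal H_\ell$. Write $\delta(x)=\mu_{Y|x}-\mu_{Z|x}\in\mathcal H_\ell$ for the difference of conditional mean embeddings. On $L^2(R_X;\mathcal H_\ell)$ define $(Lf)(x)=\mathbb E[k(x,X)f(X)]$. For $s\ge1$ our target is
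$$\theta_s=\langle\delta,L^{\alpha}\delta\rangle,\qquad \alpha=s-1 .$$

Under Assumption 5 of Moskvichev et al., $\delta(x)=\Delta k(\cdot,x)$. Expanding in the eigenpairs $(\sigma_i,\phi_i)$ of $C_{XX}$ then gives $\theta_s=\sum_i\sigma_i^s\|\Delta\phi_i\|^2=\mathrm{CMMD}_s^2$. The definition of $\theta_s$ also applies when that assumption fails.

### 2.3 Related Work

Lower bounds of order $n^{-1/2}$ for unconditional kernel discrepancies are given by Tolstikhin et al. (2016) and Cribeiro-Ramallo et al. (2026). Jain and Luedtke (2026) estimate the embedding underlying level 2 efficiently. These results do not involve fractional powers of an unknown operator.

The closest results concern discrete distributions. For the delta kernel $k(x,x')=\mathbb 1\{x=x'\}$, we have $\theta_s=\sum_xp_x^s\|\delta(x)\|^2$, a weighted power sum. Acharya et al. (2017) show that Rényi entropy on $d$ symbols takes of order $d^{1-1/s}$ samples at integer orders $s>1$, and nearly $d$ at non-integer orders. Jiao et al. (2015) obtain the error $(n\log n)^{-(s-1)}$ for power sums on large alphabets when $1<s<3/2$.

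That gap is caused by bias, and disappears for a fixed finite distribution as $n\to\infty$. For general kernels we find a gap in the coefficient of $n^{-1/2}$ itself. We also show that the logarithmic gain of Jiao et al. is impossible over all bounded kernels.

Several of our tools are established. Chain statistics combined with polynomial approximation are used by Kong and Valiant (2018). Our moment matching argument follows Lepski et al. (1999), Jiao et al. (2015) and Wu and Yang (2016), and the integer case is an adaptation of these methods. Representing functions of an operator through the wave equation goes back to Cheeger et al. (1982).

## 3 Minimax Risk of the CMMD

We work under three assumptions.

**Assumption 1.** The kernels are known, with $k(x,x)\le1$ and $\ell(y,y)\le1$.

**Assumption 2.** The propensity is known, and $1/B\le e(x)\le1-1/B$ for a constant $B\ge2$.

**Assumption 3.** For a known $\sigma\in(0,1]$, we have $\mathbb E|k(x,X)|\le\sigma$ for $R_X$-almost every $x$.

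Assumption 3 is no restriction when $\sigma=1$. Small $\sigma$ means that each covariate resembles only a small part of the population, as happens with narrow bandwidths, many categories or high dimension. For the delta kernel, $\sigma$ bounds the largest atom. Schur's test gives $\|L\|\le\sigma$, so $0\le\theta_s\le4\sigma^\alpha$. Thus $\sigma^\alpha$ is the natural scale of the target.

Define
$$\mathcal R_s(n,\sigma)=\sup_{k,\ell,e}\ \inf_{\hat\theta}\ \sup_{R_X,\,P_{Y|X},\,Q_{Z|X}}\mathbb E|\hat\theta-\theta_s|,$$
where the suprema are subject to Assumptions 1–3. Constants in $\lesssim$ and $\asymp$ depend only on $s$ and $B$ unless stated otherwise.

### 3.1 Integer Levels

**Theorem 3.1.** *If $s\ge2$ is an integer, then for all $n\ge1$ and $\sigma\in(0,1]$,*
$$\mathcal R_s(n,\sigma)\asymp\sigma^\alpha\min\Big\{1,\ \frac{1+(n\sigma)^{-\alpha/2}}{\sqrt n}\Big\}.$$

Once $n\ge1/\sigma$, the error relative to the natural scale is $n^{-1/2}$, whatever the value of $\sigma$.

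### 3.2 Fractional Levels

Set
$$\Lambda=\log(e/\sigma),\qquad J=\max\Big\{1,\ \frac{\Lambda}{\log\{e+\Lambda/(n\sigma)\}}\Big\},\qquad \tau=\frac{\sigma}{J^2}.$$
Here $1\le J\le\Lambda$, and $\tau\asymp\sigma/\Lambda^2$ whenever $n\sigma\ge\Lambda$.

**Theorem 3.2.** *If $s>1$ is not an integer, then for all $n\ge1$ and $\sigma\in(0,1]$,*
$$\mathcal R_s(n,\sigma)\asymp\max_{0\le t\le\tau}\frac{t^\alpha}{\sqrt{1+nt}}\asymp
\begin{cases}\tau^\alpha,& n\tau\le1,\\ n^{-\alpha},& n\tau>1,\ s\le3/2,\\ \tau^{\alpha-1/2}\,n^{-1/2},& n\tau>1,\ s\ge3/2.\end{cases}$$

Taking $\sigma=1$ in the two theorems gives the rate $n^{-\min(s-1,\,1/2)}$ with no condition on the covariate law. No such result extends to $s\le1$: the minimax risk is bounded away from zero at level 1 and is infinite below it (Appendix B.3).

### 3.3 Relationship between the Levels

Table 1 compares the rates in large samples. At a fractional level $s\ge3/2$, matching the relative accuracy of an integer level multiplies the sample size by $\sigma^{-1}\Lambda^{6-4s}$.

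*Table 1: Order of $\mathcal R_s(n,\sigma)/\sigma^{s-1}$ for $n\ge\Lambda^2/\sigma$.*

| Level | Relative risk |
|---|---|
| $s=2,3,4,\dots$ | $n^{-1/2}$ |
| non-integer $s\ge3/2$ | $(n\sigma)^{-1/2}\Lambda^{3-2s}$ |
| $1<s\le3/2$ | $(n\sigma)^{-(s-1)}$ |

For $s\ge3/2$, this whole gap is the cost of estimating the smoothing operator. If $R_X$ were known, we could use the integral kernel of $L^\alpha$ in the statistic $U_1$ of Section 4.1. That kernel has squared $L^2$ norm $\sum_i\sigma_i^{2\alpha}\le\sigma^{2\alpha-1}$. The variance would be $O(\sigma^{2\alpha}/n+\sigma^{2\alpha-1}/n^2)$, giving the first row of the table.

## 4 Estimation

All our estimators use the pseudo-outcomes
$$\psi_i=\Big(\frac{T_i}{e(X_i)}-\frac{1-T_i}{1-e(X_i)}\Big)\ell(\cdot,W_i),$$
which satisfy $\|\psi_i\|\le B$ and $\mathbb E[\psi_i\mid X_i]=\delta(X_i)$.

### 4.1 Chain Estimators

For $1\le j\le n-1$, take $j+1$ disjoint batches of size $\lfloor n/(j+1)\rfloor$. Let $U_j$ be the average of
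$$\langle\psi_{i_0},\psi_{i_j}\rangle\,k(X_{i_0},X_{i_1})\cdots k(X_{i_{j-1}},X_{i_j})$$
over all choices of $i_r$ from batch $r$.

**Lemma 4.1.** *We have $\mathbb EU_j=\theta_{j+1}$ and*
$$\mathrm{Var}\,U_j\le\frac{2B^4(j+1)^2\sigma^{2j}}{n}\Big(1+\frac{4j}{n\sigma}\Big)^j .$$

Either $U_{s-1}$ or the constant estimator zero therefore attains the rate in Theorem 3.1.

### 4.2 Estimators for Fractional Levels

Let $K$ be the Gram matrix of the covariates. For a function $F$, the plug-in estimator of $\langle\delta,F(L)\delta\rangle$ is
$$\frac1n\sum_{i,j}[F(K/n)]_{ij}\langle\psi_i,\psi_j\rangle .$$
Write $\hat\theta_s^{\rm plug}$ for the case $F(y)=y^\alpha$. This is the limit, as the ridge tends to zero, of the doubly robust estimator of Moskvichev et al. with the true propensity and zero outcome models.

We also need $V(r)=\langle\delta,\{I-\cos(r\sqrt L)\}\delta\rangle$ and its plug-in estimator $\hat V(r)$.

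**Lemma 4.2.** *For all $r\ge0$, $\ \mathbb E|\hat V(r)-V(r)|\lesssim\min(1,r/\sqrt n)$.*

For non-integer $\alpha>0$, Lemma A.1 provides a constant $c_\alpha$ such that, for all $y\ge0$ and $r_0>0$,
$$y^\alpha=c_\alpha\Big\{\sum_{j\ge1}a_jy^j-\int_{r_0}^\infty\frac{1-\cos(r\sqrt y)}{r^{2\alpha+1}}\,dr\Big\},\qquad a_j=\frac{(-1)^jr_0^{2j-2\alpha}}{(2j)!\,(2j-2\alpha)}.\tag{1}$$
We estimate the series by chains and the integral by plug-in. With $r_0=\tau^{-1/2}/20$ and $N=\lfloor\max(3J/20,\ n\sigma/2)\rfloor$, put
$$\hat\theta_s=c_\alpha\Big\{\sum_{j=1}^Na_jU_j-\int_{r_0}^\infty\frac{\hat V(r)}{r^{2\alpha+1}}\,dr\Big\}.$$

**Theorem 4.3.** *Let $s>1$ be a non-integer.*

*(a) If $s\ne3/2$ or $n\tau\le1$, then $\hat\theta_s$ attains the rate in Theorem 3.2.*

*(b) If $s\le3/2$, then $\mathbb E|\hat\theta_s^{\rm plug}-\theta_s|\lesssim n^{-\alpha}$, which is that rate when $n\tau>1$.*

### 4.3 Limitations

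The upper bounds use a known propensity, and $\hat\theta_s$ also uses $\sigma$. The constants are not uniform as $s$ approaches an integer. The rates describe the worst kernel, and a particular kernel may be easier.

## 5 Hard Examples

We use *binary models*, in which $e=1/2$, $\ell$ is the delta kernel on $\{0,1\}$, and
$$P(Y=1\mid x)=Q(Z=0\mid x)=\{1+a(x)\}/2$$
for a function $|a|\le1$. Then $\theta_s=2\langle a,L^\alpha a\rangle$. For $s>1$ we keep $a$ fixed and vary only $R_X$, so only the covariates carry information.

### 5.1 A Ladder of Covariates

**Theorem 5.1.** *Let $\sigma\le1/8$, and let $N$ be the integer with $\sigma<2^{-N}\le2\sigma$. Take $0<t\le\sigma/(16N^2)$ and $0<\varepsilon\le1$. There are a nonnegative kernel on $N+3$ points and two binary models with the same $a$, satisfying Assumptions 1–3, such that:*

*(a) the $\chi^2$ divergence between their covariate laws is at most $2t\varepsilon^2$;*

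*(b) their values of $\theta_s$ agree for $s=1,2,\dots,2N+2$;*

*(c) their values of $\theta_s$ differ by at least $c(s)\,\varepsilon t^{s-1}$, with $c(s)>0$, for every non-integer $s\in(1,2N+2)$.*

The covariates form a path whose probabilities halve at each step. The conditional distributions differ only at its heavy end. We perturb an atom of mass $t$ attached to its light end.

The perturbation reaches the heavy end through the resolvent $(L+\lambda)^{-1}$. Inverses of band matrices decay over a distance governed by the square root of their condition number (Demko et al., 1984), which here is $\sqrt{\sigma/\lambda}$. Our path is built to transmit over that full distance. Equating it with the path length $N\asymp\Lambda$ explains the scale $\sigma/\Lambda^2$.

Mixing this kernel with a small multiple of the delta kernel makes it strictly positive definite and, by continuity, preserves (c) at any given level. All five assumptions of Moskvichev et al. then hold. Their range condition, which places no bound on a norm, therefore does not remove the obstruction.

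### 5.2 The Gaussian Kernel

**Theorem 5.2.** *Fix a non-integer $s>1$ and $\beta>0$, and let $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\mathbb R^p$. There are $c,C>0$, depending on $s$ and $\beta$, such that if $\sigma\le c$ and $p\ge C\Lambda^3$, every estimator has worst-case risk at least*
$$c\,\sigma^{\alpha+\beta}/\sqrt{1+n\sigma}$$
*over binary models satisfying Assumption 3.*

In large samples, the factor $1/\sigma$ in sample size thus persists for the Gaussian kernel, up to an arbitrarily small loss in the exponent.

## 6 Conclusion

With a known propensity, the CMMD can be estimated uniformly without smoothness assumptions exactly when $s>1$. In that range, integer and fractional levels have different minimax rates. When the kernel resolves many distinct covariate neighborhoods and the value of the discrepancy is to be reported, the results favor an integer level. They concern estimation, and do not rank the levels by the power of their tests. Adaptation to unknown $\sigma$ and exact rates for individual kernels remain open.

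## References

Acharya, J., Orlitsky, A., Suresh, A. T. and Tyagi, H. (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory* 63, 38–56.

Bernstein, S. (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2, 169–190.

Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17, 15–53.

Cribeiro-Ramallo, J., Kalinke, F. and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

Jain, S. and Luedtke, A. (2026). Conditional distributional treatment effects: doubly robust estimation and testing. arXiv:2603.16829.

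Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61, 2835–2885.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Moskvichev, P., Chau, S. L. and Sejdinovic, D. (2026). Measuring differences between conditional distributions using kernel embeddings. arXiv:2605.02260.

Tolstikhin, I., Sriperumbudur, B. K. and Schölkopf, B. (2016). Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62, 3702–3720.

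## Appendix A Preliminary Results

We use three classical facts.

* **Two-point bound** (Tsybakov, 2009, Theorem 2.2). If the laws of one observation under two models satisfy $n\chi^2\le2$, the minimax risk is at least a universal constant times the difference of their targets.
* **Duality** (Lepski et al., 1999). Let $E_N$ be the error of best uniform approximation of $y^\alpha$ on $[0,1]$ by polynomials of degree at most $N$. There are two probability measures on $[0,1]$ whose moments agree up to order $N$ and whose integrals of $y^\alpha$ differ by $2E_N$.
* **Bernstein's bound** (Bernstein, 1938). For non-integer $\alpha>0$ and all $N\ge1$, $E_N\gtrsim N^{-2\alpha}$.

**Lemma A.1.** *Let $\alpha>0$ be a non-integer and $m=\lfloor\alpha\rfloor$. Then (1) holds, and for $0\le y<Z$,*
$$\frac{\pi y^\alpha}{\sin\pi\alpha}=\int_0^\infty\lambda^{\alpha-1}\Big\{\frac y{y+\lambda}+\sum_{j=1}^m\Big(-\frac y\lambda\Big)^j\Big\}d\lambda,\tag{2}$$
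$$\frac{\pi y^\alpha}{\sin\pi\alpha}=\int_0^Z\lambda^{\alpha-1}\frac y{y+\lambda}\,d\lambda+\sum_{j\ge1}\frac{(-y)^jZ^{\alpha-j}}{\alpha-j}.\tag{3}$$

*Proof.* The expression in braces in (2) equals $(-y/\lambda)^my/(y+\lambda)$, so (2) is Euler's beta integral. Splitting it at $Z$ and expanding the part beyond $Z$ gives (3).

For (1), consider
$$\int_0^\infty\Big\{\cos(r\sqrt y)-\sum_{j=0}^m\frac{(-r^2y)^j}{(2j)!}\Big\}\frac{dr}{r^{2\alpha+1}}.$$
It converges because $m<\alpha<m+1$. By scaling it is a multiple of $y^\alpha$. The multiple is nonzero since Taylor remainders of the cosine have constant sign, and we call it $1/c_\alpha$. Splitting at $r_0$ and integrating the powers of $r$ gives (1). ∎

**Lemma A.2.** *Let $\nu_0,\nu_1$ be probability measures on $[b,\sigma/2]$, with $b>0$, whose moments agree up to order $N-1$. Put*
$$\Gamma=\Big|\int y^\alpha\,d(\nu_1-\nu_0)\Big|,\qquad \Omega=\frac1\sigma\sum_{j>N}\frac{(200n\sigma)^j}{j!}.$$
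*There are constants $\sigma_0,C_1>0$ such that $\mathcal R_s(n,\sigma)\gtrsim\varepsilon\Gamma$ whenever $\sigma\le\sigma_0$, $0<\varepsilon\le1$, $\varepsilon^2\Omega\le1/10$ and $\varepsilon\Gamma\ge C_1\sigma^{\alpha+1/2}$.*

*Proof.* Use the delta kernel on $m\ge1/b$ points, with $a\equiv1$. Let $\pi_i$ have density $1/(my)$ with respect to $\nu_i$, with its remaining mass at zero. Draw weights $p_1,\dots,p_m$ independently from one of the priors
$$\bar\pi=(\pi_0+\pi_1)/2,\qquad \bar\pi+\varepsilon(\pi_1-\pi_0)/2 .$$
The covariate law is $p/M$, where $M=\sum_xp_x$, so $\theta_s=2M^{-s}\sum_xp_x^s$.

Under either prior, $\mathbb EM=1$, $\mathrm{Var}\,M\le\sigma$, $\mathrm{Var}\sum p_x^s\le\sigma^{2\alpha+1}$ and $\sum p_x^s\le\sigma^\alpha M$. The two means of $2\sum p_x^s$ differ by $\varepsilon\Gamma$. Take $\sigma_0$ small and $C_1$ large. By Chebyshev's inequality, with probability at least $0.98$ we have $M\in[1/2,2]$ and $\theta_s$ lies within $\varepsilon\Gamma/4$ of the corresponding mean. Assumption 3 holds on this event.

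Suppose we observe independent $\mathrm{Poisson}(200np_x)$ counts. If $M\ge1/2$, their total is at least $n$ with probability at least $0.98$. A random ordering then supplies $n$ independent draws from $p/M$.

Let $q_i$ be the law of one count when its weight is drawn from $\pi_i$. The $j$th moments of $\pi_0,\pi_1$ agree for $j\le N$, and otherwise differ by at most $(\sigma/2)^{j-1}/m$. Expanding the Poisson probabilities in powers of the weight gives
$$\|q_1-q_0\|_1\le\sum_{j>N}\frac{(400n)^j}{j!}\,\frac{(\sigma/2)^{j-1}}m=\frac{2\Omega}m .$$
The $\chi^2$ divergence for one count under the two priors is at most $\varepsilon^2\|q_1-q_0\|_1/2$. For all counts it is therefore at most $e^{\varepsilon^2\Omega}-1$, so the total variation distance is below $1/5$.

Given an estimator with risk $\mathcal R$, threshold it midway between the two means. By Markov's inequality, the two testing errors sum to at most $0.08+8\mathcal R/(\varepsilon\Gamma)$. This sum is at least $4/5$, which proves the claim. ∎

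## Appendix B Proofs

### B.1 Estimators

**Proof of Lemma 4.1.** Unbiasedness follows from independence of the batches.

Let $\kappa_r$ be the $r$-fold iterate of $|k|$ with respect to $R_X$. Assumptions 1 and 3 give $\kappa_r\le\sigma^{r-1}$ and $\mathbb E\kappa_r(x,X)\le\sigma^r$. Hence $\mathbb E\kappa_r(x,X)^2\le\sigma^{2r-1}$.

Let $h$ be one summand of $U_j$. Condition on its observations in a nonempty set of positions $I=\{r_1<\dots<r_c\}\subset\{0,\dots,j\}$, with covariates $X_{(1)},\dots,X_{(c)}$. Integrating out the other positions gives
$$|\mathbb E[h\mid I]|\le B^2\sigma^{r_1+j-r_c}\prod_{l<c}\kappa_{r_{l+1}-r_l}(X_{(l)},X_{(l+1)}).$$
Its second moment is at most $B^4\sigma^{2j+1-c}$. This bounds the covariance of two summands that share exactly the positions in $I$.

If $m$ is the batch size, the proportion of such pairs is at most $m^{-c}$. With $y=1/(m\sigma)$, we obtain
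$$\mathrm{Var}\,U_j\le B^4\sigma^{2j+1}\{(1+y)^{j+1}-1\}\le B^4\sigma^{2j+1}(j+1)y(1+y)^j .$$
Finally, $y\le2(j+1)/(n\sigma)\le4j/(n\sigma)$. ∎

For the next two proofs, view $\mathcal H=\mathcal H_k\otimes\mathcal H_\ell$ as a space of $\mathcal H_\ell$-valued functions, so that $\|w(x)\|\le\|w\|_{\mathcal H}$. Let $S$ be its inclusion into $L^2(R_X;\mathcal H_\ell)$. Then $L=SS^*$, and we set $C=S^*S$ and $D=S^*\delta$.

Let $\hat S$ be evaluation at the sample, with the empirical norm. Then $\hat S\hat S^*=K/n$, and we set $\hat C=\hat S^*\hat S$ and $\hat D=\hat S^*\psi$. Writing $\mathbb E_n$ for the sample average, define for fixed $w\in\mathcal H$
$$\xi(w)=(\hat D-\hat Cw)-(D-Cw)=(\mathbb E_n-\mathbb E)\big[k(\cdot,X)\otimes\{\psi-w(X)\}\big].$$
By independence,
$$\mathbb E\|\xi(w)\|^2\le(B+\|Sw\|)^2/n.\tag{4}$$

**Proof of Lemma 4.2.** Let $h_r(y)=\{1-\cos(r\sqrt y)\}/y$, extended continuously to zero. Put $w_r=h_r(C)D$ and $\hat w_r=h_r(\hat C)\hat D$. Then
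$$V(r)=\langle D,w_r\rangle,\qquad \hat V(r)=\langle\hat D,\hat w_r\rangle,\qquad Sw_r=\{I-\cos(r\sqrt L)\}\delta .$$
In particular, $\|Sw_r\|\le B\min(2,r)$.

Differentiating in $r$ gives $w_r''+Cw_r=D$ and $\hat w_r''+\hat C\hat w_r=\hat D$, both with zero initial data. Thus $d_r=\hat w_r-w_r$ solves $d_r''+\hat Cd_r=\xi(w_r)$. Variation of constants yields
$$\hat C^{1/2}d_r=\int_0^r\sin\{(r-v)\hat C^{1/2}\}\,\xi(w_v)\,dv .$$
By (4), $\mathbb E\|\hat C^{1/2}d_r\|\le3Br/\sqrt n$.

Now write
$$\hat V(r)-V(r)=\langle\psi,\hat Sd_r\rangle+(\mathbb E_n-\mathbb E)\langle\psi,w_r(X)\rangle .$$
The first term is at most $B\|\hat C^{1/2}d_r\|$ in absolute value. The second has standard deviation at most $B^2r/\sqrt n$. Both $V(r)$ and $\hat V(r)$ lie in $[0,2B^2]$, which gives the other half of the bound. ∎

**Proof of Theorem 4.3(a).** Put $x=r_0\sqrt\sigma=J/20$ and $A=e+\Lambda/(n\sigma)$. If $J\ge4$, then $A\le(e/\sigma)^{1/4}$ and $\Lambda\ge4$, which imply
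$$n\ge\max(\Lambda,\sigma^{-3/4}).\tag{5}$$
If $J<4$, then $N\le n\sigma/2$. In both cases $N\le n-1$, so the estimator is defined. We bound its three errors using
$$|a_j|\,\sigma^j\lesssim\frac{\tau^\alpha x^{2j}}{(j+1)(2j)!}.$$

*Truncation.* For $j>N$ we have $j>3x$ and $j>n\sigma/2$. Hence $x^{2j}/(2j)!\le\{ex/(2j)\}^{2j}\le4^{-j}$. The omitted terms total at most a constant times $\tau^\alpha2^{-n\sigma}\lesssim\tau^\alpha/\sqrt{1+n\tau}$.

*Chain statistics.* By Lemma 4.1, their contribution is at most a constant times $\tau^\alpha\Sigma/\sqrt n$, where
$$\Sigma=\sum_{j=1}^N\frac{x^{2j}}{(2j)!}\Big(1+\frac{4j}{n\sigma}\Big)^{j/2}.$$
The last factor is at most $4^j$ if $j\le n\sigma/2$, and at most $A^{3x}$ if $j\le3x$.

If $J<4$, only the first case occurs and $\Sigma\le e^{2x}\le2$. If $J\ge4$, then $\Sigma\le e^{2x}A^{3x}\le A^{5x}=(e/\sigma)^{1/4}$, while (5) gives $(1+n\tau)/n\le2\sqrt\sigma$. In both cases $\Sigma/\sqrt n\lesssim1/\sqrt{1+n\tau}$.

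*Integral.* By Lemma 4.2, its error is at most a constant times
$$\int_{r_0}^\infty\min(1,r/\sqrt n)\,r^{-2\alpha-1}dr .$$
This is always $O(\tau^\alpha)$. It is $O(n^{-\alpha})$ if $\alpha<1/2$, and $O(\tau^{\alpha-1/2}n^{-1/2})$ if $\alpha>1/2$. ∎

**Proof of Theorem 4.3(b).** For $\alpha<1/2$, let $r_0\to0$ in (1) and apply Lemma 4.2.

For $\alpha=1/2$, let $g(\lambda)=\langle D,(C+\lambda)^{-1}D\rangle$, with empirical version $\hat g(\lambda)$. Both lie in $[0,B^2]$, and by (2),
$$\hat\theta_{3/2}^{\rm plug}-\theta_{3/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}\{\hat g(\lambda)-g(\lambda)\}\,d\lambda .$$
The range $\lambda\le1/n$ contributes $O(n^{-1/2})$.

Put $w_\lambda=(C+\lambda)^{-1}D$ and $f_\lambda=Sw_\lambda=L(L+\lambda)^{-1}\delta$. Completing the square gives
$$\hat g(\lambda)-g(\lambda)=(\mathbb E_n-\mathbb E)\big[2\langle\psi,f_\lambda(X)\rangle-\|f_\lambda(X)\|^2\big]+\|(\hat C+\lambda)^{-1/2}\xi(w_\lambda)\|^2 .$$
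Using (4),
$$\mathbb E|\hat g(\lambda)-g(\lambda)|\lesssim\frac{\min(1,1/\lambda)+\|f_\lambda\|_{L^4}^2}{\sqrt n}+\frac1{n\lambda}.$$
It remains to show that $\int_0^\infty\lambda^{-1/2}\|f_\lambda\|_{L^4}^2\,d\lambda\lesssim1$.

Let $\delta_j$ be the spectral projection of $\delta$ onto eigenvalues in $(2^{-j-1},2^{-j}]$, for $j\ge0$. Any $f$ in this spectral subspace satisfies $\|f\|_\infty\le2^{(j+1)/2}\|f\|_{L^2}$, and hence $\|f\|_{L^4}\le2^{(j+1)/4}\|f\|_{L^2}$. With $\omega(y)=\min(y^{1/4},y^{-3/4})$, it follows that
$$\lambda^{1/4}\|f_\lambda\|_{L^4}\lesssim\sum_j\omega(2^j\lambda)\|\delta_j\| .$$
Since $\sum_j\omega(2^j\lambda)\lesssim1$, Cauchy–Schwarz bounds the square by a constant times $\sum_j\omega(2^j\lambda)\|\delta_j\|^2$. Integration against $d\lambda/\lambda$ gives $O(\|\delta\|^2)$. ∎

### B.2 Hard Examples

**Proof of Theorem 5.1.** *Construction.* Let $v_0,\dots,v_N$ be an orthonormal basis of $\mathbb R^{N+1}$. Set $z_0=z_N=1$ and $z_j=N^{-1/2}$ for $0<j<N$. Define
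$$w_0=\sqrt t\,v_0,\qquad w_j=\sqrt{tN}\Big(\frac{v_{j-1}}{z_{j-1}}+\frac{v_j}{z_j}\Big)\quad(1\le j\le N).$$
The kernel is the inner product of the following features.

| Covariate | Probability | Feature |
|---|---|---|
| $j=0,\dots,N$ | $m_j=2^{-j-2}$ | $w_j/\sqrt{m_j}$ |
| $*$ | $\eta$ | $v_N$ |
| $\partial$ | the remainder | $0$ |

The two models have $\eta_0=t$ and $\eta_1=t(1+\varepsilon)$. In both, $a$ is the indicator of covariate $0$.

We have $\|w_j\|^2\le2tN^2\le\sigma/8\le m_j$, so Assumption 1 holds. Also $\langle w_i,w_j\rangle=0$ for $|i-j|>1$. Therefore
$$\mathbb Ek(j,X)\le(\sqrt2+1+1/\sqrt2)\,2tN^2+2t<\sigma,\qquad \mathbb Ek(*,X)\le m_N+2t<\sigma ,$$
which verifies Assumption 3. The atom $\partial$ has mass at least $1/4$, so $\chi^2\le(t\varepsilon)^2(1/t+4)\le2t\varepsilon^2$. This proves (a).

*Effect of the rare atom.* Put $C_0=\sum_jw_jw_j^\top$. The covariance operator is $C_0+\eta v_Nv_N^\top$, and $D=S^*a=\sqrt t\,v_0/2$ in both models. Let $\nu_i$ be the spectral measure of $L$ at $a$ in model $i$, so that $\theta_s=2\int y^\alpha d\nu_i$ and
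$$\int\frac y{y+\lambda}\,d\nu_i(y)=\langle D,(C_0+\eta_iv_Nv_N^\top+\lambda)^{-1}D\rangle .$$
Write $f_\lambda=\langle v_N,(C_0+\lambda)^{-1}D\rangle$ and $h_\lambda=\langle v_N,(C_0+\lambda)^{-1}v_N\rangle\le1/\lambda$. The Sherman–Morrison formula gives
$$H(\lambda):=\int\frac y{y+\lambda}\,d(\nu_0-\nu_1)(y)=\frac{\varepsilon t\,f_\lambda^2}{(1+\eta_0h_\lambda)(1+\eta_1h_\lambda)}\ge0.\tag{6}$$

Since $C_0$ is tridiagonal, $f_\lambda=O(\lambda^{-N-1})$ as $\lambda\to\infty$. Expanding (6) in $1/\lambda$ shows that the moments of $\nu_0,\nu_1$ of orders $1,\dots,2N+1$ agree. Both measures have mass $1/4$. This proves (b).

For non-integer $s<2N+2$, the polynomial terms in (2) now cancel, leaving
$$\theta_s^{(0)}-\theta_s^{(1)}=\frac{2\sin\pi\alpha}\pi\int_0^\infty\lambda^{\alpha-1}H(\lambda)\,d\lambda.\tag{7}$$

*Transmission along the path.* Write $(C_0+\lambda)^{-1}v_0=\sum_j(-1)^jz_jy_jv_j$. The vector $(y_j)$ minimizes
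$$ty_0^2+tN\sum_{j=1}^N(y_j-y_{j-1})^2+\lambda\sum_{j=0}^Nz_j^2y_j^2-2y_0 .$$
Summing its first-order conditions gives
$$tN(y_{j-1}-y_j)=\lambda\sum_{i\ge j}z_i^2y_i\quad(j\ge1),\qquad ty_0+\lambda\sum_{i\ge0}z_i^2y_i=1 .$$
Backward induction in the first identity shows that all $y_j$ have the sign of $y_N$. The second makes this sign positive, so $y_0\ge\dots\ge y_N>0$.

Since $\sum_{i\ge1}z_i^2\le2$, the identities imply
$$y_0\ge\frac1{t+3\lambda},\qquad y_0-y_N\le\frac{2\lambda y_0}t .$$
For $\lambda\le t/4$ we get $y_N\ge1/(4t)$, and hence $|f_\lambda|\ge1/(8\sqrt t)$. By (6), $H(\lambda)\ge\varepsilon/(64\cdot9\cdot17)$ on $[t/8,t/4]$. Restricting (7) to this interval proves (c). ∎

**Proof of Theorem 5.2.** *Construction.* Fix $g\in(0,1)$ so small that
$$\sum_{l\in\mathbb Z\setminus\{0,1\}}g^{l^2-l}\,6^{|l-1|}\le\frac12.\tag{8}$$
Fix $\kappa\ge(12/g)^2$ with $\kappa^\beta\ge(6/g)^2$. Take probabilities $m_j\propto\kappa^{-j}$ for $0\le j\le N$. Put $t=m_N$, $r_j^2=\log(m_j/t)$ and $b=\lceil\log^2(1/t)\rceil$. Then $m_0\ge1/2$ and $t\le\kappa^{-N}$.

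In $\mathbb R\oplus(\mathbb R^b)^{N+1}$, give mass $m_j$ to the following cluster. Its first coordinate is $j\sqrt{2\log(1/g)}$, its $j$th block is uniform on the sphere of radius $r_j$, and its other blocks vanish. Let $a$ be the indicator of cluster $0$.

For $x$ in cluster $i$, the average of $k(x,\cdot)$ over cluster $j$ is $tG_{ij}/\sqrt{m_im_j}$, where
$$G_{ij}=g^{(i-j)^2}\quad(i\ne j),\qquad 1\le G_{jj}\le e^{r_j^4/(2b)}\le2 .$$
The diagonal bound uses $\mathbb Ee^{uU_1}\le e^{u^2/(2b)}$ for $U$ uniform on the unit sphere of $\mathbb R^b$. Thus $L$ preserves the span of the cluster indicators and, in the normalized basis, acts there as $tG$. In particular, $G$ is positive semidefinite and $\theta_s^{(0)}=2m_0t^\alpha(G^\alpha)_{00}$.

For the second model, multiply the mass of cluster $N$ by $1+\varepsilon$ and renormalize, where $\varepsilon=(1+nt)^{-1/2}$. Then $\chi^2\le t\varepsilon^2\le1/n$. With $E=\mathrm{diag}(1,\dots,1,1+\varepsilon)$ and $G_\varepsilon=E^{1/2}GE^{1/2}$,
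$$\theta_s^{(1)}=2m_0t^\alpha(G_\varepsilon^\alpha)_{00}(1+\varepsilon t)^{-s}.$$
In both models, $\mathbb Ek(x,X)\le4t\sum_lg^{l^2}\kappa^{|l|/2}$ on the support. Choose the smallest $N$ for which this is at most $\sigma$. Then $t\asymp\sigma$ and the dimension is $O(\Lambda^3)$, with constants depending on $\beta$.

*A resolvent bound.* Let $M=G+\lambda I$ with $0<\lambda\le1$, so that $M_{ii}\in[1,3]$. We claim that
$$|(M^{-1})_{0N}|\ge(g/6)^N/3.\tag{9}$$
For a vector with entries $(-g)^{N-j}x_j$, rows $0,\dots,N-1$ of its image under $M$ vanish if
$$\frac{x_i}{x_{i+1}}=\frac1{M_{ii}}\Big\{1-\sum_{\substack{l\ne0,1\\0\le i+l\le N}}(-1)^lg^{l^2-l}\frac{x_{i+l}}{x_{i+1}}\Big\}\qquad(0\le i<N).$$
Regard the right side as a function of the $N$ successive ratios. By (8), it maps $[1/6,3/2]^N$ continuously into itself, so Brouwer's theorem gives a fixed point. The resulting vector is proportional to the last column of $M^{-1}$. Since $(M^{-1})_{NN}\ge1/M_{NN}\ge1/3$, (9) follows.

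*The gap.* For every $\lambda>0$, we have $(G_\varepsilon+\lambda I)^{-1}=E^{-1/2}(G+\lambda E^{-1})^{-1}E^{-1/2}$. Sherman–Morrison therefore gives
$$\big[G(G+\lambda I)^{-1}-G_\varepsilon(G_\varepsilon+\lambda I)^{-1}\big]_{00}\ge\frac\varepsilon2\lambda^2\big[(G+\lambda I)^{-1}\big]_{0N}^2.\tag{10}$$

Put $S_0=2\sum_lg^{l^2}(12/g)^{|l|}$. Only closed paths from $0$ that visit $N$ contribute to $(G_\varepsilon^j-G^j)_{00}$. Each travels a distance of at least $2N$, and its weight increases by a fraction of at most $\varepsilon2^j$. Hence
$$0\le(G_\varepsilon^j-G^j)_{00}\le\varepsilon(g/12)^{2N}(2S_0)^j.\tag{11}$$

Apply (3) to $G$ and $G_\varepsilon$ with $Z=4S_0$, which exceeds both their norms, and subtract. By (9) and (10), the integral is at least a constant times $\varepsilon(g/6)^{2N}$. By (11), the series is $O\{\varepsilon(g/12)^{2N}\}$. The normalizing factor contributes $O(\varepsilon t)$, which is also $O\{\varepsilon(g/12)^{2N}\}$.

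For $\sigma$ small, $N$ is large and the integral dominates. Thus
$$|\theta_s^{(0)}-\theta_s^{(1)}|\gtrsim\varepsilon t^\alpha(g/6)^{2N}\ge\varepsilon t^{\alpha+\beta}.$$
The two-point bound completes the proof. ∎

### B.3 Minimax Risk

**Proof of Theorem 3.1.** The upper bound follows from Lemma 4.1 and $\theta_s\le4\sigma^\alpha$. The latter also covers $n<s$.

For the lower bound, first take two covariates, with $k(1,1)=\sigma$, all other kernel entries zero, and $a\equiv1$. If covariate $1$ has mass $m$, then $\theta_s=2\sigma^\alpha m^s$. Comparing $m=1/2$ with $m=1/2+1/(4\sqrt n)$ gives $\mathcal R_s\gtrsim\sigma^\alpha/\sqrt n$. This suffices when $n\sigma\ge c$, for any fixed $c>0$.

Suppose $n\sigma<c$. Duality gives measures whose moments agree up to order $\alpha-1$ and differ at order $\alpha$. Mapping them affinely to $[\sigma/4,\sigma/2]$ gives $\Gamma\asymp\sigma^\alpha$. Apply Lemma A.2 with $N=\alpha$, so that $\Omega\lesssim n^s\sigma^\alpha$, and with
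$$\varepsilon=c'\min(1,\ n^{-s/2}\sigma^{-\alpha/2}).$$
A small $c'$ ensures $\varepsilon^2\Omega\le1/10$. Since $\varepsilon/\sqrt\sigma=c'\min\{\sigma^{-1/2},(n\sigma)^{-s/2}\}$, the other conditions hold for $c$ small. The bound $\varepsilon\Gamma$ is the remaining term of the rate. ∎

**Proof of Theorem 3.2.** The upper bound is Theorem 4.3. For the lower bound, write $\Phi(u)=\max_{t\le u}t^\alpha/\sqrt{1+nt}$, and note that $\Phi(cu)\ge c^\alpha\Phi(u)$ for $c\le1$. Let $\sigma_1>0$ be a sufficiently small constant.

For $\sigma\le\sigma_1$, Theorem 5.1 with $\varepsilon=(1+nt)^{-1/2}$ and the two-point bound give
$$\mathcal R_s(n,\sigma)\gtrsim\Phi(\sigma/\Lambda^2)\qquad\text{for every }n.$$
This proves the claim when $\sigma\le\sigma_1$ and $n\sigma\ge\Lambda$. It also proves it for $\sigma>\sigma_1$, because then $\mathcal R_s(n,\sigma)\ge\mathcal R_s(n,\sigma_1)\gtrsim\Phi(1)\ge\Phi(\tau)$.

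It remains to treat $\sigma\le\sigma_1$ and $u:=\Lambda/(n\sigma)>1$. Put $N=\lceil C_2J\rceil$ for a large constant $C_2$. Take the measures given by duality at degree $N$, and map them affinely to $[b,\sigma/2]$. Their moments still agree up to order $N$. For $b>0$ small enough, continuity and Bernstein's bound give $\Gamma\gtrsim\sigma^\alpha N^{-2\alpha}\asymp\tau^\alpha$.

For $C_2$ large,
$$\frac{200e\,n\sigma}N\le\frac{200e\log(e+u)}{C_2u}\le(e+u)^{-1/2},$$
and therefore
$$\Omega\le3\sigma^{-1}(e+u)^{-N/2}\le3\sigma^{-1}e^{-C_2\Lambda/2}\le1/10 .$$
Since $N\lesssim\Lambda$, we also have $\Gamma\ge C_1\sigma^{\alpha+1/2}$ for $\sigma_1$ small. Lemma A.2 with $\varepsilon=1$ gives $\mathcal R_s\gtrsim\tau^\alpha\ge\Phi(\tau)$. ∎

**Proof of the claim for $s\le1$.** Use the delta kernel and the uniform law on $m\ge\max(2n^2,1/\sigma)$ points, where the CMMD is defined at every level. Compare $a=0$ with independent uniform signs $a(x)$. The two data distributions agree unless a covariate repeats, which has probability at most $1/4$. The squared CMMD equals $0$ in the first case and $2m^{1-s}$ in the second. The risk is thus at least a constant times $m^{1-s}$, and $m$ can be arbitrarily large. ∎
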